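\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=2.3cm,includeheadfoot]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\title{Suborders of the Sequential-Innovation Degrees:\\ the Spine and the Reservoir-Immune Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lesir}{\leq_{\mathrm{sir}}}
\newcommand{\ltsir}{<_{\mathrm{sir}}}
\newcommand{\eqsir}{\equiv_{\mathrm{sir}}}
\newcommand{\res}{\upharpoonright}
\newcommand{\A}{\mathcal A}
\newcommand{\Dsir}{\mathcal D_{\mathrm{sir}}}
\newcommand{\Usir}{\mathcal U_{\mathrm{sir}}}
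\newcommand{\IRI}{\mathcal I_{\mathrm{RI}}}
\newcommand{\Rsir}{\mathcal R_{\mathrm{sir}}}
\newcommand{\Specinn}{\operatorname{Spec}_{\mathrm{inn}}}
\newcommand{\st}{\operatorname{st}}

\begin{document}
\maketitle

\begin{abstract}
Leshem's sequential-innovation degrees split into a truth-table spine and a reservoir-immune region. We prove in ZFC that a partial order embeds into the spine exactly when it is locally countable and has size at most the continuum. The same holds for the truth-table and weak truth-table degrees, although the corresponding statement for the Turing degrees is independent of ZFC. A partial order embeds into the reservoir-immune degrees above a given reservoir-immune degree exactly when it satisfies these two conditions and is also a countable union of antichains. In particular, every chain of reservoir-immune degrees is countable. We determine which pairs of degrees have a join and prove an interval dichotomy for the whole reservoir-immune region, answering a problem of Leshem. Finally, we show that the lower cone of a Martin--L\"of-random degree is determined by its innovation spectrum.
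\end{abstract}

\section{Introduction}

A causal observer reads a binary sequence from left to right and guesses each bit before reading it. Leshem \cite{Leshem} turned the record of its errors into a reducibility. A \emph{predictor} is a total computable map $P:2^{<\omega}\to\{0,1\}$, and a \emph{schedule} is a computable strictly increasing map $s:\omega\to\omega$. Their \emph{trace} on $X$ is
\[
 J_{P,s}^X(k)=X(s(k))\oplus P(X\res s(k)).
\]
One writes $Y\lesir X$ if $Y$ is a trace of $X$. This is \emph{sequential-innovation reducibility} (SIR), and $\Dsir$ denotes its degrees. The \emph{innovation spectrum} of $X$ is $\Specinn(X)=\{\deg_T(Y):Y\lesir X\}$.

A \emph{reservoir} for $X$ is an infinite computable set of positions at all of which some one predictor is correct on $X$. Reals without a reservoir are \emph{reservoir-immune} (RI). The main theorem of \cite{Leshem} partitions $\Dsir$ into the \emph{spine} $\Usir$, represented by the reals with a reservoir, and the region $\IRI$, represented by the RI reals. The spine is isomorphic to the truth-table degrees, and $\IRI$ contains the class $\Rsir$ of Martin--L\"of-random degrees. The finer clauses of that theorem assume randomness. Every computable partial order embeds below a real with a Bernoulli-random trace. An interval with a random top is a finite chain of shifts or contains a copy of $\mathbb Q$. The even and odd columns of a random real have no join. Problem~6.6 of \cite{Leshem} asks how much of the last two results survives under reservoir immunity alone.

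We answer that problem, and we replace the countable embedding theorem by exact classifications. Call a partial order \emph{admissible} if it has size at most $\mathfrak c=2^{\aleph_0}$ and is locally countable, meaning that each element has countably many predecessors. Every suborder of $\Dsir$ is admissible. Call a partial order \emph{special} if it is a countable union of antichains, that is, of sets of pairwise incomparable elements. Embeddings preserve and reflect order; they need not preserve joins.

The embedding problem has a long history for other reducibilities. Sacks \cite{Sacks} embedded every admissible order of size at most $\aleph_1$ into the Turing degrees $\mathcal D_T$ and conjectured that all admissible orders embed. Kumar and Raghavan \cite{KR} and Higuchi and Lutz \cite{HL} proved this for height two. Srinivasan \cite{Srinivasan} recently showed that the conjecture is independent of ZFC, already for height three. He also embedded, in ZFC, all admissible orders of size at most the dominating number $\mathfrak d$, using one-one reductions for the positive comparisons. That result applies to the truth-table degrees as well, and it is the strongest general bound for the spine known to us. For the many-one degrees, full universality follows from the characterization of Ershov and Palyutin; see \cite[Chapter~VI]{Odifreddi}. Their theorem does not provide truth-table incomparability.

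We collect the results in one statement. All clauses are theorems of ZFC, and $\sigma$ denotes the left shift.

\begin{theorem}[Main structural theorem: suborders, intervals, and joins]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\mathbf b\in\Dsir$, a partial order embeds into $\{\mathbf x\in\Usir:\mathbf x\geq\mathbf b\}$ if and only if it is admissible. The admissible orders are also exactly the orders embeddable into each of $\Dsir$, $\mathcal D_{tt}$, and $\mathcal D_{wtt}$.
\item For every $\mathbf b\in\IRI$, a partial order embeds into $\{\mathbf x\in\IRI:\mathbf x\geq\mathbf b\}$ if and only if it is admissible and special. An order that is directed upward or downward embeds into $\IRI$ if and only if it is admissible and special. Thus every chain in $\IRI$ is countable. The whole region $\IRI$ is not special.
\item If $B$ is RI and $A\lesir B$, then either $A\eqsir\sigma^kB$ for some $k$ and the closed interval between their degrees is a chain of $k+1$ elements, or every countable partial order embeds into the open interval. The second case can occur with $A\equiv_{tt}B$.
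\item Two incomparable SIR degrees have a join if and only if they have no common upper bound in $\IRI$. In particular, the even and odd columns of every RI real have no join.
\item Let $R$ be Martin--L\"of random. Its lower SIR cone is obtained from $(\Specinn(R),\leq_T)$ by replacing the top element with a copy of the negative integers and every other element with a copy of $\mathbb Z$.
\item If every admissible order of height at most four embeds into $\Rsir$, then every admissible order of height at most three embeds into $\mathcal D_T$.
\end{enumerate}
\end{theorem}

Clause~(i) is Theorem~\ref{thm:spine}. Clause~(ii) combines Theorems~\ref{thm:special} and~\ref{thm:cones} with Proposition~\ref{prop:nonspecial}. Clause~(iii) is Theorem~\ref{thm:interval} with Proposition~\ref{prop:nodrop}, and the remaining clauses are Theorem~\ref{thm:join}, Theorem~\ref{thm:random}, and Corollary~\ref{cor:sacks}. Orders of finite height are special. Hence (vi) and Srinivasan's theorem show that ZFC, if consistent, cannot prove (ii) with random degrees in place of RI degrees.

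Section~2 fixes the background. Section~3 shows that an RI real determines the schedules of its traces and draws the structural consequences. Sections~4 and~5 contain the two embedding constructions, and Section~6 treats random sources.

\section{Sequential innovation: background and conventions}

The symbol $\oplus$ means addition modulo $2$ for bits and effective join for reals. For an infinite set $S$, the real $X\res S$ is the subsequence of $X$ along $S$. We write $=^*$ and $\subseteq^*$ for equality and inclusion with finitely many exceptions. Put $I_P^X=J_{P,\mathrm{id}}^X$. We say that $s$ is a \emph{schedule for $Y$ in $X$} if $Y=J_{P,s}^X$ for some predictor $P$.

We use the following results of \cite{Leshem}, with the numbering of that paper.
\begin{enumerate}[label=(F\arabic*)]
\item If $s$ is a schedule for $Y$ in $X$ and $t$ is a schedule for $Z$ in $Y$, then $s\circ t$ is a schedule for $Z$ in $X$ (proof of Proposition~2.10).
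\item Finite variants are SIR-equivalent, and $\sigma^kI_P^X\eqsir\sigma^kX$ for all $k\geq0$ (Lemma~6.3).
\item $Y\lesir X$ implies $Y\leq_{tt}X$, and the converse holds if $X$ has a reservoir. The class of RI reals is downward closed under SIR (Propositions~3.3 and~5.4, Theorem~5.9, Corollary~5.15).
\item Martin--L\"of-random reals are RI, and their traces are Martin--L\"of random (Proposition~5.6, Corollary~2.7).
\end{enumerate}

Below, ``random'' means Martin--L\"of random for the fair coin, and $K$ is prefix-free complexity. By the Levin--Schnorr theorem, a $Z$-random real $G$ satisfies $K^Z(G\res n)\geq n-O(1)$. By van Lambalgen's theorem, if $R$ is random and $T$ is computable, infinite, and coinfinite, then $R\res(\omega\setminus T)$ is random relative to $R\res T$. See \cite{DH} for both. We also fix a computable partial order $(\omega,\preceq)$ into which every countable partial order embeds; its existence is due to Mostowski \cite{Mostowski}.

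\begin{lemma}[Independent markers]
\label{lem:markers}
Let $Z$ be a real and $\A$ a set of size at most $\mathfrak c$. There are reals $(G_a)_{a\in\A}$ such that $G_c$ is random relative to $Z\oplus G_H$ whenever $H\subseteq\A$ is finite and $c\notin H$. Here $G_H$ is the join of the $G_a$ with $a\in H$.
\end{lemma}

\begin{proof}
Mycielski \cite{Mycielski} proved that, given countably many null relations of finite arity, there is a nonempty perfect set in which no tuple of distinct points satisfies any of them. Apply this to the relations ``$X_0$ is not random relative to $Z\oplus X_1\oplus\dots\oplus X_n$,'' which are null by Fubini's theorem.
\end{proof}

\begin{lemma}[Kurepa \cite{Kurepa}]
\label{lem:kurepa}
Every special partial order $\A$ admits a map $\rho:\A\to\mathbb Q$ with $\rho(b)<\rho(a)$ whenever $b<a$.
\end{lemma}

\begin{proof}
Partition $\A$ into antichains $\A_n$. For $a\in\A_n$, let $I(a)$ be the set of $i\leq n$ such that $\A_i$ has an element $\leq a$, and put $\rho(a)=\sum_{i\in I(a)}2^{-i}$. If $b<a\in\A_n$, then $n\in I(a)$ and $I(b)\cap[0,n]\subseteq I(a)\setminus\{n\}$. The finitely many other members of $I(b)$ contribute less than $2^{-n}$.
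\end{proof}

\begin{lemma}[Schedules given on a tail]
\label{lem:tail}
Let $s$ be computable and strictly increasing on $[n_0,\infty)$, with $s(n_0)\geq n_0$. If $P$ is a predictor and $Y(n)=X(s(n))\oplus P(X\res s(n))$ for all $n\geq n_0$, then $Y\lesir X$.
\end{lemma}

\begin{proof}
For $n<n_0$, put $s(n)=n$ and give $P$ the constant value $X(n)\oplus Y(n)$ at length $n$.
\end{proof}

\section{Schedules, intervals, and joins in the reservoir-immune region}

\subsection{Uniqueness of schedules}

In the proof of \cite[Theorem~6.4]{Leshem}, a reduction of a random real to its own shift is converted into a reservoir. The same calculation applies to any two schedules for one trace.

\begin{lemma}[Schedule uniqueness]
\label{lem:unique}
If $X$ is RI and $s,t$ are schedules for $Y$ in $X$, then $s=^*t$.
\end{lemma}

\begin{proof}
Write $Y=J_{P,s}^X=J_{Q,t}^X$. If the conclusion fails, we may assume that the computable set $S=\{s(k):s(k)>t(k)\}$ is infinite. For $s(k)\in S$,
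\[
 X(s(k))=P(X\res s(k))\oplus X(t(k))\oplus Q(X\res t(k)).
\]
The right side is a total computable function of $X\res s(k)$. Thus $S$ is a reservoir.
\end{proof}

\begin{corollary}[The shift is the greatest strict predecessor]
\label{cor:shift}
Let $X$ be RI.
\begin{enumerate}[label=(\roman*)]
\item Let $s$ be a schedule for $Y$ in $X$. If $s=\mathrm{id}$, then $Y\eqsir X$. Otherwise $Y\lesir\sigma X\ltsir X$.
\item If $U,V$ are infinite computable sets and $X\res U\lesir X\res V$, then $U\subseteq^*V$.
\end{enumerate}
\end{corollary}

\begin{proof}
The case $s=\mathrm{id}$ is (F2). Otherwise $s(n)\geq n+1$ for all large $n$. Hardwire $X(0)$ into the predictor and apply Lemma~\ref{lem:tail} to $n\mapsto s(n)-1$; this gives $Y\lesir\sigma X$. If $t$ were a schedule for $X$ in $\sigma X$, then $n\mapsto t(n)+1$ and the identity would both be schedules for $X$ in $X$, contrary to Lemma~\ref{lem:unique}.

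For (ii), (F1) gives a schedule for $X\res U$ in $X$ with range inside $V$. It agrees eventually with the increasing enumeration of $U$.
\end{proof}

\subsection{Intervals and joins}

\begin{theorem}[Reservoir-immune interval dichotomy]
\label{thm:interval}
Let $B$ be RI, let $A=J_{P,s}^B$, and let $S$ be the range of $s$.
\begin{enumerate}[label=(\roman*)]
\item If $|\omega\setminus S|=k<\omega$, then $A\eqsir\sigma^kB$. The closed interval between the degrees of $A$ and $B$ consists of the $k+1$ distinct degrees of $\sigma^jB$, $0\leq j\leq k$.
\item If $\omega\setminus S$ is infinite, then every countable partial order embeds into the open interval.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $I=I_P^B$. Then $I\eqsir B$ and $A=I\res S$.

A schedule omits exactly $k$ values if and only if it is eventually $n\mapsto n+k$. In case (i), therefore, $A=^*\sigma^kI$, and (F2) gives $A\eqsir\sigma^kB$. Suppose that $t$ is a schedule for $A$ in $Z$ and $u$ is a schedule for $Z$ in $B$. Then $u\circ t=^*s$, so $u$ omits some number $j\leq k$ of values, and $Z\eqsir\sigma^jB$. The shifts form a strict chain by Corollary~\ref{cor:shift}.

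In case (ii), partition $\omega\setminus S$ into uniformly computable infinite sets $C_0,C_1,\dots$, and put $U_i=S\cup\bigcup_{j\preceq i}C_{j+1}$. If $i\preceq i'$, then $U_i\subseteq U_{i'}$, and projection gives $I\res U_i\lesir I\res U_{i'}$. If $i\not\preceq i'$, then $U_i\not\subseteq^*U_{i'}$, and Corollary~\ref{cor:shift}(ii) excludes this reduction. The same reasoning gives $A\ltsir I\res U_i\ltsir I$. Hence $(\omega,\preceq)$ embeds into the open interval.
\end{proof}

For random $B$, the two cases are distinguished by whether $A\equiv_TB$ \cite[Theorem~6.4]{Leshem}. This part of the random dichotomy does not extend.

\begin{proposition}[Infinite intervals without loss of information]
\label{prop:nodrop}
There are an RI real $B$ and an infinite, coinfinite computable set $S$ with $B\res S\equiv_{tt}B$.
\end{proposition}

\begin{proof}
Build $B$ by concatenating blocks from $\{000,001,010,111\}$. Given a finite concatenation, a predictor $P$, and an infinite computable set $C$, choose $n\in C$ beyond the defined part and fill the undefined positions below $n$ with zeros. Either value at $n$ can be completed to an allowed block, so we can make $P$ err at $n$. Treating all pairs $(P,C)$ makes $B$ reservoir-immune. The first bit of each block is the product of the other two, so $S=\{n:3\nmid n\}$ works.
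\end{proof}

The next proof extends the use of shifted upper bounds in \cite[Theorem~6.5]{Leshem}. It is also close to Young's argument that the one-one degrees lack joins \cite{Young}.

\begin{theorem}[Exact join criterion]
\label{thm:join}
Let $A,B$ be SIR-incomparable reals. Their degrees have a join if and only if no RI real is an SIR upper bound of both, and then $A\oplus B$ represents the join. In particular, the even and odd columns of an RI real are incomparable and have no join.
\end{theorem}

\begin{proof}
The real $A\oplus B$ is always an upper bound, and $A\oplus B\leq_{tt}Z$ for every upper bound $Z$. If every such $Z$ has a reservoir, then $A\oplus B$ is least by (F3).

Suppose instead that there is an RI upper bound and that $J$ represents a join. Then $J$ is RI, and incomparability gives $A,B\ltsir J$. By Corollary~\ref{cor:shift}(i), $A,B\lesir\sigma J\ltsir J$, a contradiction. Finally, the even and odd columns of an RI real are incomparable by Corollary~\ref{cor:shift}(ii).
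\end{proof}

\subsection{Decomposition into antichains}

There are only countably many schedules. By uniqueness, this also restricts the degrees above an RI degree.

\begin{theorem}[Antichain decomposition]
\label{thm:special}
Let $\mathcal S\subseteq\IRI$ have a lower bound in $\Dsir$, or be directed downward, or be directed upward. Then $\mathcal S$ is special. In particular, every chain in $\IRI$ is countable.
\end{theorem}

\begin{proof}
Assume $\mathcal S$ is nonempty, and identify each of its degrees with a chosen representative.

Suppose that $C$ is a lower bound. Color each $X\in\mathcal S$ by a schedule for $C$ in $X$. Let $X,Y$ have the same color $s$, and let $t$ be a schedule for $Y$ in $X$. Then $t\circ s=^*s$, so $t$ has infinitely many fixed points. Being strictly increasing, $t$ is the identity, and $Y\eqsir X$. Each color class is therefore an antichain.

If $\mathcal S$ is directed downward, each of its members lies above one of the countably many predecessors of a fixed member. So the first case applies to countably many sets covering $\mathcal S$.

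Suppose that $\mathcal S$ is directed upward, and fix $C\in\mathcal S$. For $X\in\mathcal S$, choose an upper bound $U_X\in\mathcal S$ of $X$ and $C$, with schedules $x$ for $X$ and $c$ for $C$ in $U_X$. Color $X$ by the computable function
\[
 \nu_X(k)=|\{j:x(j)<c(k)\}|.
\]
Let $v$ be a schedule for $U_X$ in an RI real $V$, and let $x',c'$ be any schedules for $X,C$ in $V$. Then $x'=^*v\circ x$ and $c'=^*v\circ c$, so
\begin{equation}
\label{eq:count}
 \nu_X(k)=|\{j:x'(j)<c'(k)\}|\qquad\text{for all large }k.
\end{equation}
Now let $Y\ltsir X$ in $\mathcal S$, with schedule $t$, and take $V\in\mathcal S$ above $U_X$ and $U_Y$. Apply \eqref{eq:count} to $X$ with $x'$, and to $Y$ with $x'\circ t$. Since $t$ omits a value, $\nu_Y(k)<\nu_X(k)$ for all large $k$. Again the color classes are antichains.

A chain is directed and meets each antichain at most once, so it is countable.
\end{proof}

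Some hypothesis on $\mathcal S$ is necessary. The generic upper bound in the next proof is built by the method of Hamkins and Venturi \cite[Theorem~13]{Hamkins}.

\begin{proposition}[No global decomposition]
\label{prop:nonspecial}
The order $\IRI$ is not special.
\end{proposition}

\begin{proof}
Call a real \emph{$Z$-generic} if it meets every dense set of finite conditions arithmetical in $Z$. Such a real is RI, because making a given predictor err on a given infinite computable set is a dense computable requirement.

Let $\IRI=\bigcup_n\mathcal S_n$. Call $n$ \emph{large} if, for every $Z$, some $Z$-generic real has degree in $\mathcal S_n$. Let $Z$ be a join of counterexamples for all the other $n$. Then every $Z$-generic real has degree in some $\mathcal S_n$ with $n$ large. List the large indices as $n_0,n_1,\dots$, allowing repetitions. Choose a $(Z\oplus Y_0\oplus\dots\oplus Y_{i-1})$-generic real $Y_i$ with degree in $\mathcal S_{n_i}$. By the product lemma for Cohen forcing, each tuple $(Y_0,\dots,Y_{i-1})$ is $Z$-generic, and so are its finite variants.

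We build a $Z$-generic $X\in2^{\omega\times\omega}$ whose $i$th column is a finite variant of $Y_i$. Before step $i$, the first $i$ columns and finitely many further bits are fixed. Consider the members of the $i$th dense set arithmetical in $Z$ that are compatible with these further bits. Their restrictions to the first $i$ columns form a dense set arithmetical in $Z$, which the fixed columns meet. Commit $X$ to a corresponding member, and fill the rest of column $i$ from $Y_i$.

By (F2) and Corollary~\ref{cor:shift}, $Y_i\ltsir X$ for all $i$. The degree of $X$ lies in some $\mathcal S_{n_i}$, which is therefore not an antichain.
\end{proof}

\section{Universality of the truth-table spine}
\label{sec:spine}

Both embedding constructions use the following bookkeeping. Enumerate an admissible order $\A$ as $(p_\alpha)_{\alpha<\theta}$, where $\theta\leq\mathfrak c$. Put
\[
 \A_\alpha=\{b:b\leq p_\alpha\},\qquad
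 \st(a)=\min\{\alpha:a\in\A_\alpha\}.
\]
We call $\st(a)$ the \emph{stage} of $a$. If $b\leq a$, then $b\in\A_{\st(a)}$ and $\st(b)\leq\st(a)$. For each $\alpha$, fix an order embedding $\iota_\alpha:\A_\alpha\to(\omega,\preceq)$.

As in the height-two constructions of \cite{KR,HL}, independent markers will witness the nonreductions. To handle arbitrary height, we need an invariant that survives countable upper bounds. We obtain it by coding so sparsely that each computable use bound sees very little of all but finitely many columns. The invariant is related to the anti-complex sets of Franklin, Greenberg, Stephan, and Wu \cite{FGSW}.

List the total computable nondecreasing functions, noneffectively, as $u_0,u_1,\dots$. Partition $\omega$ into uniformly computable infinite columns $C_0,C_1,\dots$. For each $i$, choose a schedule $c_i$ with range in $C_{i+1}$ such that
\begin{equation}
\label{eq:sparse}
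 c_i(k)\geq\max_{e\leq i}u_e\bigl((i+k+1)^3\bigr).
\end{equation}
The \emph{sparse sum} of reals $(V_i)_{i\in\omega}$ is the real $W$ with $W(c_i(k))=V_i(k)$ and with zeros elsewhere. It has $C_0$ as a reservoir.

Fix a real $B$ and an oracle $Z$ computing $B$ and the map $(i,k)\mapsto c_i(k)$. Take $(G_a)_{a\in\A}$ from Lemma~\ref{lem:markers} for this $Z$.

\begin{definition}[Support]
A real $W$ is \emph{supported by} $D\subseteq\A$ if, for every $e$, there is a finite $H\subseteq D$ with
\[
 K^{Z\oplus G_H}(W\res u_e(N))=o(N).
\]
\end{definition}

\begin{lemma}[Preservation of support]
\label{lem:support}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If every $V_i$ is supported by $D$, then so is their sparse sum.
\item If $W$ is supported by $D$ and $G_c\leq_{wtt}W$, then $c\in D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $W$ be the sparse sum and fix $e$. If $i\geq e$ and $c_i(k)<u_e(N)$, then \eqref{eq:sparse} gives $(i+k+1)^3<N$. There are at most $N^{2/3}$ such pairs $(i,k)$, and $Z$ can list them from $N$. Let $H$ be the union of finite sets witnessing the support of $V_0,\dots,V_{e-1}$ for $u_e$. Since $c_i(k)\geq k$,
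\[
 K^{Z\oplus G_H}(W\res u_e(N))
 \leq\sum_{i<e}K^{Z\oplus G_H}(V_i\res u_e(N))+O(N^{2/3})=o(N).
\]

For (ii), choose $e$ such that the reduction computes $G_c\res N$ from $W\res u_e(N)$, and take the corresponding $H\subseteq D$. Then $K^{Z\oplus G_H}(G_c\res N)=o(N)$. By the Levin--Schnorr theorem and Lemma~\ref{lem:markers}, $c\in H$.
\end{proof}

\begin{theorem}[Spine universality]
\label{thm:spine}
Let $\A$ be admissible and let $B$ be a real. There are reals $(W_a)_{a\in\A}$, each with a reservoir and with $B\lesir W_a$, such that
\[
 b\leq a\iff W_b\lesir W_a\iff W_b\leq_{tt}W_a\iff W_b\leq_{wtt}W_a.
\]
\end{theorem}

\begin{proof}
Proceed by recursion on stages. At stage $\alpha$, put
\[
 V_i^\alpha=
 \begin{cases}
 G_b\oplus B,&i=\iota_\alpha(b)\text{ and }\st(b)=\alpha,\\
 W_b,&i=\iota_\alpha(b)\text{ and }\st(b)<\alpha,\\
 0^\omega,&i\notin\operatorname{ran}\iota_\alpha.
 \end{cases}
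\]
For $\st(a)=\alpha$, let $W_a$ be the sparse sum whose $i$th summand is $V_i^\alpha$ if $i\preceq\iota_\alpha(a)$, and $0^\omega$ otherwise. Then $G_a\oplus B\lesir W_a$ by projection along $c_{\iota_\alpha(a)}$.

Let $b\leq a$ and $\st(a)=\alpha$. If $\st(b)<\alpha$, then $W_b$ is the projection of $W_a$ along $c_{\iota_\alpha(b)}$. If $\st(b)=\alpha$, then $W_b$ results from $W_a$ by setting to zero the columns $C_{i+1}$ with $i\not\preceq\iota_\alpha(b)$. In both cases $W_b\leq_{tt}W_a$, and so $W_b\lesir W_a$ by (F3).

The real $G_b\oplus B$ is supported by $\{b\}$, and $0^\omega$ is supported by $\varnothing$. Induction on stages and Lemma~\ref{lem:support}(i) show that $W_a$ is supported by $\{b:b\leq a\}$. If $W_b\leq_{wtt}W_a$, then $G_b\leq_{wtt}W_a$, and Lemma~\ref{lem:support}(ii) gives $b\leq a$. The remaining implications follow from (F3).
\end{proof}

\section{Suborders of reservoir-immune cones}

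The preceding construction hides information by delaying it. Above a fixed RI real $B$, Lemma~\ref{lem:unique} forces reductions between RI reals to keep the copies of $B$ aligned, which rules out such delays. We use the totality of predictors instead. We first represent an admissible order by finite messages that are decoded one at a time, and then place these messages in RI reals.

In this section, binary strings are identified with natural numbers in length-lexicographic order. Thus a string of length $n$ is a number below $2^{n+1}$. Tuples of fixed arity are coded by strings of length linear in their total length. Computable procedures return a default value on malformed inputs.

\subsection{Codes that conceal all but finitely many entries}

List all total computable maps $\omega^{<\omega}\times\omega\to\{0,1\}$, noneffectively, as $F_0,F_1,\dots$. We use the product Ramsey theorem \cite{GRS}: for all $d,r,n$, there is $M\geq n$ such that every $r$-coloring of a product of at most $d$ sets of size $M$ is constant on a product of subsets of size $n$. The least such $M=M(d,r,n)$ is computable by exhaustive search. The successive thinning below is a finite analogue of the construction of a cohesive set.

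\begin{lemma}[Concealing codes]
\label{lem:codes}
There are a computable function $g$ and, for each $i$ and $e$, total computable functions $E_i$ and $\widetilde F_e$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $i<L$, the map $v\mapsto E_i(L,v)$ injects $\{0,\dots,L-1\}$ into $\{0,\dots,g(L)-1\}$.
\item Whenever $e,y,v_0,\dots,v_{L-1}<L$,
\[
 F_e\bigl((E_i(L,v_i))_{i<L},\,y\bigr)=\widetilde F_e(L,y,v_0,\dots,v_{e-1}).
\]
\end{enumerate}
No uniformity in $i$ or $e$ is asserted.
\end{lemma}

\begin{proof}
Fix $L\geq1$. Put $n_L=L$, put $n_e=M(L,2^{L^L},n_{e+1})$ for $e<L$, and let $g(L)=n_0$. Start with $A_i^0=\{0,\dots,g(L)-1\}$ for $i<L$.

Before step $e<L$, we have defined $E_i(L,\cdot)$ for $i<e$, and sets $A_i^e$ of size $n_e$ for $e\leq i<L$. Color $(x_e,\dots,x_{L-1})\in\prod_{e\leq i<L}A_i^e$ by the function
\[
 (y,v_0,\dots,v_{e-1})\longmapsto
 F_e\bigl((E_0(L,v_0),\dots,E_{e-1}(L,v_{e-1}),x_e,\dots,x_{L-1}),\,y\bigr),
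\]
where all arguments are below $L$. There are at most $2^{L^L}$ colors. Take the lexicographically first monochromatic product of sets $A_i^{e+1}\subseteq A_i^e$ of size $n_{e+1}$. Let $\widetilde F_e(L,\cdot)$ be its color, and let $E_e(L,\cdot)$ list the first $L$ members of $A_e^{e+1}$. Give these functions the value $0$ at all remaining arguments.

Steps $0,\dots,e$ use only $F_0,\dots,F_e$ and are effective in $L$. Hence $E_e$ and $\widetilde F_e$ are computable for each fixed $e$. For $e\leq i<L$ and $v<L$, we have $E_i(L,v)\in A_i^{i+1}\subseteq A_i^{e+1}$. This proves (ii).
\end{proof}

\subsection{Representing an order by messages}

\begin{proposition}[Message representation]
\label{prop:messages}
There is a computable function $\ell$ such that, for every admissible order $\A$, there are strings $m_a(N)\in2^{\ell(N)}$, for $a\in\A$ and $N\in\omega$, with the following properties.
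\begin{enumerate}[label=(\roman*)]
\item If $b\leq a$, then some total computable $D$ satisfies $m_b(N)=D(N,m_a(N))$ for all large $N$.
\item If $c\nleq a$ and $F$ is total computable, then for all large $N$ there is no string $z$ with $|z|\leq N$ and $m_c(N)=F(N,z,m_a(N))$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the stages and the embeddings $\iota_\alpha$ of Section~\ref{sec:spine}. Take $(G_a)$ from Lemma~\ref{lem:markers} with a computable oracle, and call $\kappa_a(N)=G_a\res N^2$ the \emph{key} of $a$.

\emph{Step 1: sizes.}
A \emph{packet of size $L$} is an $L$-tuple whose entries are numbers below $g(L)$ or the blank symbol $*$. Code packets effectively by strings. Fix a computable increasing $p$, with $p(L)\geq L$, that bounds the lengths of the codes of packets of size at most $L$. Define
\[
 \Lambda_0(N)=N^2+1,\qquad \Lambda_{t+1}(N)=2^{p(\Lambda_t(N))^2}.
\]
For each constant $C$, all large $N$, and all $t\geq1$,
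\begin{equation}
\label{eq:scale}
 |y|\leq C\,p(\Lambda_{t-1}(N))\quad\Longrightarrow\quad y<\Lambda_t(N),
\end{equation}
since $p(\Lambda_{t-1}(N))\geq N^2$.

Write $\beta\lhd\alpha$ if $\beta<\alpha$ and $\beta$ is the stage of a member of $\A_\alpha$. Each $\alpha$ has countably many such $\beta$. By recursion, choose $d_\alpha:\omega\to\omega$ with $d_\alpha(N)\leq N$ and $d_\alpha(N)=o(N)$, such that $d_\beta(N)<d_\alpha(N)$ for all large $N$ whenever $\beta\lhd\alpha$. This is possible because, given $o(N)$ functions $f_0,f_1,\dots$, the function $1+\max_{i\leq j(N)}f_i(N)$ is $o(N)$ if $j(N)$ tends to infinity slowly enough. Choose distinct reals $r_\alpha$, and put
\[
 t_\alpha(N)=1+2^Nd_\alpha(N)+\sum_{j<N}r_\alpha(j)2^j,
 \qquad L_\alpha(N)=\Lambda_{t_\alpha(N)}(N).
\]
Then:
\begin{enumerate}[label=(\alph*)]
\item $1\leq t_\alpha(N)\leq(N+1)2^N$;
\item if $\alpha\neq\beta$, then $t_\alpha(N)\neq t_\beta(N)$ for all large $N$;
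\item if $\beta\lhd\alpha$, then $t_\beta(N)<t_\alpha(N)$ for all large $N$.
\end{enumerate}

\emph{Step 2: the messages.}
We define packets $w_a(N)$ of size $L_{\st(a)}(N)$ by recursion on stages. At stage $\alpha$, put
\[
 v_i^\alpha(N)=
 \begin{cases}
 \kappa_b(N),&i=\iota_\alpha(b)\text{ and }\st(b)=\alpha,\\
 w_b(N),&i=\iota_\alpha(b)\text{ and }\st(b)<\alpha,\\
 0,&i\notin\operatorname{ran}\iota_\alpha,
 \end{cases}
\]
except that a value $\geq L_\alpha(N)$ is replaced by $0$. By \eqref{eq:scale} and (c), for fixed $\alpha$ and $i$ this replacement occurs for only finitely many $N$. For $\st(a)=\alpha$ and $i<L_\alpha(N)$, let the $i$th entry of $w_a(N)$ be $E_i(L_\alpha(N),v_i^\alpha(N))$ if $i\preceq\iota_\alpha(a)$, and $*$ otherwise.

Put $\ell(N)=p(\Lambda_{(N+1)2^N}(N))+1$. Let $m_a(N)$ be the code of $w_a(N)$, followed by a $1$ and padded with zeros to length $\ell(N)$. Given $N$, messages and packets can be converted into each other computably.

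\emph{Step 3: positive comparisons.}
Let $b\leq a$ and $\st(a)=\alpha$. If $\st(b)=\alpha$, we obtain $w_b(N)$ from $w_a(N)$ by blanking the entries with $i\not\preceq\iota_\alpha(b)$. If $\st(b)<\alpha$, put $i=\iota_\alpha(b)$, read the size $L$ of $w_a(N)$, and search for the $v<L$ such that $E_i(L,v)$ is its $i$th entry. For large $N$, this $v$ is $w_b(N)$. Both procedures are total, which proves (i). The second procedure, with $i=\iota_\alpha(a)$, also recovers $\kappa_a(N)$ from $w_a(N)$ for large $N$.

\emph{Step 4: negative comparisons.}
Fix $c\in\A$. Call a pair $(U,H)$ of finite subsets of $\{b:c\nleq b\}$ \emph{revealing} if there are a total computable $\Phi$, an infinite set $\mathcal N$, and strings $z_N$ of length $O(N)$ such that
\[
 \kappa_c(N)=\Phi\bigl(N,z_N,(w_b(N))_{b\in U},(\kappa_b(N))_{b\in H}\bigr)
 \qquad(N\in\mathcal N).
\]
Neither $\mathcal N$ nor $(z_N)$ has to be computable. By the last sentence of Step~3, a failure of (ii) makes $(\{a\},\varnothing)$ revealing. It therefore suffices to show that no pair is revealing.

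The \emph{rank} of $(U,H)$ is the ordinal $\omega^{\alpha_1}+\dots+\omega^{\alpha_n}$, where $\alpha_1>\dots>\alpha_n$ are the distinct stages of members of $U$. Suppose that $(U,H)$ is a revealing pair of least rank. If $U=\varnothing$, then $K^{G_H}(G_c\res N^2)=O(N)$ for $N\in\mathcal N$. This is impossible, since $c\notin H$.

So $U\neq\varnothing$. By (b), after shrinking $\mathcal N$, there is one stage $\alpha$ occurring in $U$ such that $t_\beta(N)<t_\alpha(N)$ for all $N\in\mathcal N$ and all other stages $\beta$ occurring in $U$. Let $U_\alpha$ be the set of members of $U$ of stage $\alpha$, and put
\[
 U'=U\setminus U_\alpha,\qquad
 I=\{i:i\preceq\iota_\alpha(a)\text{ for some }a\in U_\alpha\}.
\]
For $N\in\mathcal N$, write $L=L_\alpha(N)$. Let $v_i=v_i^\alpha(N)$ for $i\in I$, let $v_i=0$ for $i\notin I$, and put
\[
 x_N=(E_i(L,v_i))_{i<L},\qquad
 y_{N,j}=\bigl\langle N,j,z_N,(w_b(N))_{b\in U'},(\kappa_b(N))_{b\in H}\bigr\rangle.
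\]
Each $w_a(N)$ with $a\in U_\alpha$ arises from $x_N$ by blanking a fixed computable set of entries. Hence there is a single index $e$ such that
\[
 G_c(j)=F_e(x_N,y_{N,j})\qquad(N\in\mathcal N,\ j<N^2).
\]
By the choice of $\alpha$, these $y_{N,j}$ have length $O\bigl(p(\Lambda_{t_\alpha(N)-1}(N))\bigr)$. For large $N\in\mathcal N$ we thus have $e<L$ and, by \eqref{eq:scale}, $y_{N,j}<L$ for all $j<N^2$. Lemma~\ref{lem:codes} gives
\begin{equation}
\label{eq:unpack}
 G_c(j)=\widetilde F_e(L,y_{N,j},v_0,\dots,v_{e-1})\qquad(j<N^2).
\end{equation}

Let $T$ be the finite set of $b\in\A_\alpha$ with $\iota_\alpha(b)\in I$ and $\iota_\alpha(b)<e$. Each $b\in T$ lies below a member of $U_\alpha$, so $c\nleq b$. Put
\[
 U^*=U'\cup\{b\in T:\st(b)<\alpha\},\qquad
 H^*=H\cup\{b\in T:\st(b)=\alpha\}.
\]
For each $i<e$, the value $v_i$ is, for all large $N$, zero, the packet of a fixed member of $U^*$, or the key of a fixed member of $H^*$. The number $L$ is computable from $N$ and $t_\alpha(N)$. By (a), we may add $t_\alpha(N)$ to $z_N$ and keep its length $O(N)$. So \eqref{eq:unpack} shows that $(U^*,H^*)$ is revealing. In passing from $U$ to $U^*$, we removed the stage $\alpha$ and added only finitely many stages, all below $\alpha$. The rank has decreased, a contradiction.
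\end{proof}

\subsection{Placing messages in reservoir-immune reals}

A causal reduction must read a message before it outputs anything decoded from it. A rational label will determine how early each real presents its messages. This is where specialness enters.

\begin{proposition}[Reservoir-immune carriers]
\label{prop:carriers}
Let $B$ be RI and let $\ell$ be computable. There are reals $X_{q,m}$, for $q\in\mathbb Q$ and $m\in\prod_N2^{\ell(N)}$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $X_{q,m}$ is RI, and $B\lesir X_{q,m}$.
\item If $q<q'$ and some total computable $D$ satisfies $m(N)=D(N,m'(N))$ for all large $N$, then $X_{q,m}\lesir X_{q',m'}$.
\item For any $q,q'$, if $X_{q,m}\lesir X_{q',m'}$, then there is a total computable $F$ such that, for infinitely many $N$, some string $z$ with $|z|\leq N$ satisfies $m(N)=F(N,z,m'(N))$.
\end{enumerate}
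\end{proposition}

\begin{proof}
Enumerate $\mathbb Q$ computably and without repetition as $q_0,q_1,\dots$. Put
\[
 N_0=3,\qquad N_{k+1}=N_k+(k+1)\ell(N_k)+3.
\]
The real $X_{q,m}$ is a concatenation of blocks. Block $k$ begins with the bit $B(k)$ and two \emph{flag} bits. It continues with one \emph{slot} of length $\ell(N_k)$ for each $r\in\{q_0,\dots,q_k\}$ with $r\leq q$, in decreasing order of $r$. Slot $q$, when present, therefore comes first. Let $b_q(k)$ be the first position of block $k$. Then $b_q$ is a schedule for $B$ in $X_{q,m}$. The prefix ending with the flags of block $k$ has length at most $N_k$.

The flags and slots are filled from one \emph{background}, common to all $q$ and $m$. For each $k$, the background specifies the two flags and a string of length $\ell(N_k)$ for every $r\in\{q_0,\dots,q_k\}$. Block $k$ is \emph{active} if both flags are $1$. In an inactive block, each slot holds its background string. In an active block of $X_{q,m}$, slot $q$ holds $m(N_k)$ if it is present, and all other slots hold zeros.

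We construct the background by finite extensions, treating in turn each triple $(q,P,S)$, where $P$ is a predictor and $S$ is an infinite computable set. Suppose that the background is defined for the first $k$ blocks. As $m$ varies, there are only finitely many possibilities for the first $k$ blocks of $X_{q,m}$. We treat these possibilities one after another, adding only inactive blocks, so that each has a unique continuation.

For the possibility under consideration, let $Y$ be the real obtained by using the background defined so far and setting all remaining background bits to $0$. There are two cases.

Suppose that some $n\in S$ lies in a block not yet defined and is outside the range of $b_q$. Give the corresponding background bit the value $1-P(Y\res n)$. Set all other undefined background bits through the end of that block to $0$. At most one new bit is $1$, so the new blocks are inactive, and $P$ errs at $n$.

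Otherwise $S\subseteq^*\operatorname{ran}b_q$. The string $Y\res b_q(j)$ is a total computable function of $B\res j$, since only finitely much other information is involved. If $P$ were correct on $Y$ throughout $S$, then $\{j:b_q(j)\in S\}$ would be a reservoir for $B$. So $P$ errs on $Y$ at some $n\in S$. Extend the background by zeros, if necessary, through the block containing $n$.

After treating all the possibilities, append one active block and pass to the next triple. For each triple and every $m$, the predictor $P$ now errs on $X_{q,m}$ somewhere in $S$. This proves (i), and there are infinitely many active blocks.

For (ii), schedule all positions of $X_{q',m'}$ except those in slots $r>q$. The resulting subsequence agrees with $X_{q,m}$, except that it has zeros in slot $q$ of the active blocks. In an active block $k$ containing slots $q$ and $q'$, the flags and slot $q'$ precede slot $q$. A predictor can therefore output the successive bits of $D(N_k,m'(N_k))$ in slot $q$ of such blocks, and $0$ everywhere else. Its trace is a finite variant of $X_{q,m}$, and (F2) applies.

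For (iii), let $X_{q,m}$ be the trace of $X_{q',m'}$ under $(P,s)$. Both $s\circ b_q$ and $b_{q'}$ are schedules for $B$ in the RI real $X_{q',m'}$. By Lemma~\ref{lem:unique}, $s(b_q(k+1))=b_{q'}(k+1)$ for all large $k$. For such $k$, the reduction computes blocks $0,\dots,k$ of $X_{q,m}$ from blocks $0,\dots,k$ of $X_{q',m'}$. If $k$ is large and active, the latter blocks form the string $z\,m'(N_k)\,0\cdots0$, where $z$ ends with the flags of block $k$ and $|z|\leq N_k$. Define $F(N_k,z,w)$ by taking the trace of $zw0^\omega$ under $(P,s)$ and returning the bits in the positions that slot $q$ of block $k$ occupies in $X_{q,m}$. With default values elsewhere, $F$ is total computable and has the required property.
\end{proof}

\begin{theorem}[Suborders of reservoir-immune cones]
\label{thm:cones}
Let $B$ be RI. For a partial order $\A$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
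\item $\A$ is admissible and special;
\item $\A$ embeds into the RI degrees above the degree of $B$;
\item $\A$ embeds into an upward directed subset of $\IRI$.
\end{enumerate}
If $\A$ is directed upward or downward, these conditions are also equivalent to embeddability into $\IRI$.
\end{theorem}

\begin{proof}
Assume (i). Take $\rho$ from Lemma~\ref{lem:kurepa}, take $\ell$ and $(m_a)$ from Proposition~\ref{prop:messages}, and use Proposition~\ref{prop:carriers} to define
\[
 X_a=X_{\rho(a),m_a}.
\]
These are RI reals above $B$. If $b<a$, then $\rho(b)<\rho(a)$, and Propositions~\ref{prop:messages}(i) and~\ref{prop:carriers}(ii) give $X_b\lesir X_a$. If $X_c\lesir X_a$, then Propositions~\ref{prop:carriers}(iii) and~\ref{prop:messages}(ii) give $c\leq a$. This proves (ii).

To obtain (iii), add to $\A$ a new point $u_H$ for every finite $H\subseteq\A$. Declare $u_H\leq u_{H'}$ when $H\subseteq H'$, and $a\leq u_H$ when $a\leq b$ for some $b\in H$. The enlarged order is admissible and upward directed. It is special because the $u_H$ with a fixed value of $|H|$ form an antichain. Apply the implication just proved to this order.

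The converse implications and the final assertion follow from Theorem~\ref{thm:special}.
\end{proof}

For example, every admissible order of finite height and every special Aronszajn tree embeds into the RI degrees above any RI degree. The ordinal $\omega_1$ embeds into the spine but not into $\IRI$.

\section{Lower cones of random sources}

The dichotomy of \cite[Theorem~6.4]{Leshem} concerns pairs already known to be SIR-comparable. Below a random real, Turing comparability suffices.

\begin{lemma}[Turing reductions between traces of a random real]
\label{lem:majority}
Let $R$ be random and let $Y,Z\lesir R$. If $Y\leq_TZ$, then $\sigma^kY\lesir Z$ for some $k$.
\end{lemma}

\begin{proof}
By (F2) and (F4), we may replace $R$ by one of its innovation sequences and assume that $Z=R\res T$, where $T$ is the range of a schedule $t$. Write $Y=J_{P,s}^R$. If $T$ is cofinite, hardwire the bits of $R$ outside $T$ and discard the outputs up to the last one scheduled outside $T$. This gives the conclusion.

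Assume that $T$ is coinfinite. For $V\in2^\omega$, let $R_V$ carry $Z$ on $T$ and $V$ on its complement. Since $Y\leq_TZ$, the class
\[
 \mathcal C=\{V:J_{P,s}^{R_V}=Y\}
\]
is $\Pi^0_1$ relative to $Z$. It contains the $Z$-random real $R\res(\omega\setminus T)$, so it has positive measure. By the Lebesgue density theorem, it has relative measure greater than $1/2$ in some cylinder $[\tau]$. Choose $k$ such that $s(k)$ exceeds the first $|\tau|$ members of $\omega\setminus T$.

Let $n\geq k$. If $s(n)\notin T$, flipping the bit of $V$ placed at $s(n)$ flips the $n$th output. This measure-preserving involution of $[\tau]$ would map $\mathcal C\cap[\tau]$ into the complement of $\mathcal C$, which is impossible. Hence $s(n)=t(j_n)$ for a computable strictly increasing sequence $(j_n)_{n\geq k}$. For every $V\in\mathcal C$,
\[
 P(R_V\res s(n))=Y(n)\oplus Z(j_n).
\]
Thus $Y(n)\oplus Z(j_n)$ is the majority value of $P(R_V\res s(n))$ over $V\in[\tau]$. This value is found by a finite count that uses only $Z\res j_n$. Performing the same count on every string of length $j_n$, and returning $0$ for ties and at other lengths, defines a predictor. With the schedule $n\mapsto j_{n+k}$, its trace on $Z$ is $\sigma^kY$.
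\end{proof}

\begin{theorem}[The spectrum determines a random lower cone]
\label{thm:random}
Let $R$ be random and let $Y,Z\lesir R$.
\begin{enumerate}[label=(\roman*)]
\item If $Y<_TZ$, then $Y\ltsir Z$.
\item $Y\equiv_TZ$ if and only if one of $Y,Z$ is SIR-equivalent to a finite shift of the other.
\end{enumerate}
Consequently, the lower SIR cone of $R$ is the lexicographic sum over $(\Specinn(R),\leq_T)$ of copies of $\mathbb Z$, except that the top summand is a copy of the negative integers.
\end{theorem}

\begin{proof}
Suppose that $Y\leq_TZ$, and write $\sigma^kY=J_{Q,t}^Z$ by Lemma~\ref{lem:majority}.

If $t$ omits infinitely many values, then $t(n)-n\to\infty$. Lemma~\ref{lem:tail}, applied to $n\mapsto t(n-k)$, gives $Y\lesir Z$. The part of the random real $I_Q^Z$ outside the range of $t$ is random relative to $\sigma^kY$, so $Y<_TZ$.

If $t$ omits exactly $j$ values, then $Y(n+k)=I_Q^Z(n+j)$ for large $n$. By (F2), $Y\eqsir\sigma^{j-k}Z$ when $j\geq k$, and $Z\eqsir\sigma^{k-j}Y$ when $j<k$. In particular, $Y\equiv_TZ$. The two cases together prove (i) and (ii).

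Now consider the SIR degrees below $R$ inside one Turing degree. By (ii), Corollary~\ref{cor:shift}, and Theorem~\ref{thm:interval}, they form a chain with finite intervals and no least element. For the top Turing degree, $R$ represents a greatest element. If $Y<_TR$, a schedule $s$ for $Y$ in $R$ omits infinitely many values. Lemma~\ref{lem:tail}, applied to $n\mapsto s(n-1)$, then gives $0Y\lesir R$. Since $Y=\sigma(0Y)\ltsir0Y$, the chain containing $Y$ has no greatest element.
\end{proof}

\begin{corollary}[Random embeddings yield Turing embeddings]
\label{cor:sacks}
If every admissible order of height at most four embeds into $\Rsir$, then every admissible order of height at most three embeds into $\mathcal D_T$.
\end{corollary}

\begin{proof}
Let $\A$ be admissible of height at most three. For each nonminimal $a\in\A$, add a new minimal point $a^-<a$. For each pair $a,b\in\A$, add a new maximal point above $a$ and $b$. Close under transitivity. The result is admissible and has height at most four. Let random reals $X_x$ represent an embedding of it.

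For $a,b\in\A$, clearly $b\leq a$ implies $X_b\leq_TX_a$. Conversely, suppose that $X_b\leq_TX_a$. These reals have a random SIR upper bound, so Theorem~\ref{thm:random} makes $a$ and $b$ comparable. If $a<b$, then $X_{b^-}\leq_TX_b\leq_TX_a$, and both $X_{b^-}$ and $X_a$ are traces of $X_b$. The same theorem would make $b^-$ and $a$ comparable, which they are not. Hence $b\leq a$.
\end{proof}

Srinivasan \cite[Theorem~1.1(ii)]{Srinivasan} shows that, after forcing with the countable-support product of $\mathfrak c^+$ copies of Sacks forcing, some admissible order of height three does not embed into $\mathcal D_T$. In that model, Theorem~\ref{thm:cones} and Corollary~\ref{cor:sacks} give an order of height at most four that embeds into the RI degrees above every RI degree but does not embed into $\Rsir$.

Two questions are not settled by our arguments.

\begin{problem}[Remaining embedding questions]
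Which partial orders embed into $\IRI$ when neither directedness nor a common lower bound is required? Under the continuum hypothesis, does every admissible special order embed into $\Rsir$?
\end{problem}

\section{Conclusion}

The two regions of the SIR degrees differ in the orders they contain. A reservoir permits arbitrary computable delay, and delay lets the spine realize every admissible order. Without a reservoir, the schedule of each trace is eventually unique. This decides the existence of joins, extends the interval dichotomy beyond random sources, and decomposes the RI degrees above any RI degree into countably many antichains. Theorem~\ref{thm:cones} shows that this decomposition is the only additional restriction on the suborders of such a cone. Below a random source, the causal order differs from the Turing order only by finite shifts, so the set-theoretic obstruction to Turing embeddings applies to the random region as well.

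\begin{thebibliography}{99}

\bibitem{DH}
R.~G. Downey and D.~R. Hirschfeldt, \emph{Algorithmic Randomness and Complexity}, Springer, 2010.

\bibitem{FGSW}
J.~N.~Y. Franklin, N.~Greenberg, F.~Stephan, and G.~Wu, Anti-complex sets and reducibilities with tiny use, \emph{J. Symbolic Logic} 78 (2013), 1307--1327.

\bibitem{GRS}
R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer, \emph{Ramsey Theory}, 2nd ed., Wiley, 1990.

\bibitem{Hamkins}
J.~D. Hamkins, Upward closure and amalgamation in the generic multiverse of a countable model of set theory, arXiv:1511.01074, 2015.

\bibitem{HL}
K.~Higuchi and P.~Lutz, A note on a conjecture of Sacks: it is harder to embed height three partial orders than height two partial orders, arXiv:2309.01876, 2023.

\bibitem{KR}
A.~Kumar and D.~Raghavan, Separating families and order dimension of Turing degrees, \emph{Ann. Pure Appl. Logic} 172 (2021).

\bibitem{Kurepa}
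\DJ.~Kurepa, Transformations monotones des ensembles partiellement ordonn\'es, \emph{Revista de Ciencias (Lima)} 42 (1940), 827--846.

\bibitem{Leshem}
A.~Leshem, Sequential-innovation reducibility and the innovation spectrum, arXiv:2608.05443, 2026.

\bibitem{Mostowski}
A.~Mostowski, \"Uber gewisse universelle Relationen, \emph{Ann. Soc. Polon. Math.} 17 (1938), 117--118.

\bibitem{Mycielski}
J.~Mycielski, Algebraic independence and measure, \emph{Fund. Math.} 61 (1967), 165--169.

\bibitem{Odifreddi}
P.~Odifreddi, \emph{Classical Recursion Theory}, North-Holland, 1989.

\bibitem{Sacks}
G.~E. Sacks, \emph{Degrees of Unsolvability}, Annals of Mathematics Studies 55, Princeton University Press, 1963.

\bibitem{Srinivasan}
K.~Srinivasan, Sacks's embedding conjecture is independent of ZFC, arXiv:2612.23456, 2026.

\bibitem{Young}
P.~R. Young, On reducibility by recursive functions, \emph{Proc. Amer. Math. Soc.} 15 (1964), 889--892.

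\end{thebibliography}

\end{document}
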